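# Critical dimensions for resampled quantile and ROC processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu and Ghosal showed that the bootstrap and the Bayesian bootstrap (BB) reproduce the limit laws of the empirical quantile and receiver operating characteristic (ROC) processes. We determine at how many points they reproduce the joint law. Consider $k+1$ equally spaced levels in a fixed compact subinterval of $(0,1)$, around which the curve has a positive Lipschitz derivative. Let $N$ be the total sample size, with two samples of comparable size in the ROC case. For both processes and both schemes, resampling is consistent uniformly over convex sets if and only if $k=o(N^{1/4})$. It is consistent along every nonrandom sequence of convex sets if and only if $k=o(N^{1/3})$. The BB posterior of the ROC ordinates is asymptotically Gaussian in total variation if and only if $k=o(N^{1/4})$, even when the mean and covariance may be chosen freely. At the first threshold we find its exact limiting distance from the usual Gaussian approximation. At the second we find the limiting overcoverage of $L^2$ confidence balls for the slopes of the curve.

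**Key words:** Bayesian bootstrap; Bernstein–von Mises theorem; Bootstrap; Critical dimension; Quantile process; ROC curve.

## 1 Introduction

An ROC curve or a quantile function is usually computed on a grid, and larger samples invite finer grids. Questions about the shape of the curve involve the joint law of the estimated ordinates. For example, the slope of an ROC curve between neighboring grid points is the likelihood ratio attached to a range of test results.

Gu and Ghosal (2008) approximated the bootstrap and BB versions of both processes by Gaussian processes. On interior intervals their error is $N^{-1/4}$ up to logarithms. Their Result 1 concludes that the BB and sampling probabilities of a fixed continuity set agree in the limit. We ask how far this conclusion extends when the set depends on a growing number $k$ of ordinates. Combining their error with the Gaussian perimeter bound of Ball (1993) covers convex sets for $k$ up to about $N^{1/5}$, and gives no necessary condition. The closest other results that we know are these.

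- Ikeda and Matsunawa (1972) and Reiss (1989, Chapter 4) proved normal approximations in total variation for the sampling law of a growing number of quantiles.
- Singh (1981) and Falk and Reiss (1989) showed that the bootstrap law of one quantile has error of order $N^{-1/4}$. Bertail, Clémençon and Vayatis (2008) recommended smoothing when resampling ROC curves.
- Lo (1987), Hjort and Petrone (2007) and Ray and van der Vaart (2021) proved Bernstein–von Mises theorems for BB and Dirichlet process posteriors, in the sense of weak convergence or strong approximation.
- Boucheron and Gassiat (2009), Panov and Spokoiny (2015) and Katsevich (2023) treated smooth likelihoods of growing dimension $d$. Up to model-dependent factors, their conditions are $d^3\ll N$ or $d^2\ll N$. Freedman (1999) showed that the theorem can fail for quadratic functionals in infinite dimension.

We find two critical dimensions, common to both curves and both schemes. Uniform consistency over convex sets ends at $k\asymp N^{1/4}$, and half-spaces chosen after seeing the data detect the failure. Consistency for convex sets chosen in advance ends at $k\asymp N^{1/3}$, where ordinary $L^2$ balls for the slopes overcover. The sampling law remains close to Gaussian beyond both thresholds, so the failures are caused by resampling.

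For the BB posterior of the ROC curve we obtain a Bernstein–von Mises theorem in total variation below $N^{1/4}$, and the exact limiting distance at $N^{1/4}$. Above that order the posterior is asymptotically singular to every Gaussian law.

The mechanism is that a resample evaluates the empirical curve at levels displaced by about $N^{-1/2}$. It thereby picks up an error of size $N^{-1/4}$ from the local roughness of the data. At one level this error is described by a two-sided Brownian motion, as in Falk and Reiss (1989). We analyze the joint effect of $k+1$ such motions. The results concern grids in the interior of $(0,1)$, and they do not contradict the consistency of supremum norm bands.

## 2 Notation

Let $X_1,\ldots,X_m\sim F$ and $Y_1,\ldots,Y_n\sim G$ be independent samples from continuous distributions, with empirical distribution functions $\mathbb F_m$ and $\mathbb G_n$. Put $F^{-1}(t)=\inf\{x:F(x)\ge t\}$. The bootstrap ($*$) gives each sample multinomial weights, and the BB ($\#$) gives it Dirichlet$(1,\ldots,1)$ weights, independently for the two samples. The superscript $\circ$ stands for either scheme. Table 1 lets us treat both curves together.

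**Table 1:** The two cases

| | Quantile case | ROC case |
|---|---|---|
| Curve $H(t)$ | $F^{-1}(t)$ | $1-G(F^{-1}(1-t))$ |
| Estimator $\mathbb H(t)$ | $\mathbb F_m^{-1}(t)$ | $1-\mathbb G_n(\mathbb F_m^{-1}(1-t))$ |
| $N$ | $m$ | $m+n$ |
| $c$ | $0$ | $\sqrt{N/n}$ |

Fix $0<a<b<1$. The following is assumed throughout.

**Condition L:** $H$ has a positive Lipschitz derivative on a neighborhood of $[a,b]$. In the ROC case, $m/N\to\lambda\in(0,1)$.

The smoothness requirement follows from Condition A of Gu and Ghosal for $F$ and $G$, provided that $H(a)>0$ and $H(b)<1$ in the ROC case.

For a mesh $\delta=\delta_N\le b-a$, put $k=\lfloor(b-a)/\delta\rfloor$ and $t_i=a+i\delta$ for $0\le i\le k$. Define
$$
\beta_N=\sqrt2\,m^{-1/4}\delta^{-1}\asymp kN^{-1/4},\qquad
\theta_N=(m\delta^3)^{-1/2}\asymp(k^3/N)^{1/2}.
$$
Let $\Pi_N$ be the law of $\mathbb Z=(\sqrt N(\mathbb H-H)(t_i))_{i=0}^k$. Let $\Pi_N^\circ$ be the law, given the data, of $\mathbb Z^\circ=(\sqrt N(\mathbb H^\circ-\mathbb H)(t_i))_{i=0}^k$.

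For independent Brownian bridges $B$ and $B_2$, set
$$
Z(t)=p(t)B(t)+cB_2(H(t)),\qquad p=\sqrt{N/m}\,H',\qquad \sigma^2=p^2+c^2H'.
$$
The $B_2$ term is absent in the quantile case. This is the Gaussian approximation of Gu and Ghosal. Write $Z_\infty$ and $\sigma_\infty$ for the limits on $[a,b]$ as $N\to\infty$.

We also write $Z$ for the vector $(Z(t_i))$, and $\Gamma_N=\mathrm N(0,\Sigma)$ for its law. In the ROC case, $\Sigma_2$ is the covariance of $(cB_2(H(t_i)))$. Put $\langle y,y'\rangle_\Sigma=y^T\Sigma^{-1}y'$, with norm $\|y\|_\Sigma$. Two laws are *$(r,\gamma)$-close* if they have a coupling in which the $\Sigma$-distance exceeds $r$ with probability at most $\gamma$. By gluing couplings, both parameters add along a chain of laws.

The total variation distance $d_{TV}$ takes values in $[0,1]$. The class of convex Borel sets is $\mathcal C$. Matrix norms are operator norms unless marked HS, for Hilbert–Schmidt. The variable $\zeta$ is standard normal and independent of $B$, with distribution function $\Phi$. Constants $C$ do not depend on $N$ or $k$. Convergence of conditional laws means weak convergence in probability.

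Finally, $\xi_N=\tilde O(r_N)$ means that $P(|\xi_N|>N^\epsilon r_N)=O(N^{-j})$ for all $\epsilon,j>0$. For indexed quantities it refers to the supremum over the index. If $\xi_N$ is bounded and $r_N\ge1/N$, this relation passes to conditional expectations by Markov's inequality.

## 3 Critical dimensions for the bootstrap and the BB

Both theorems of this section hold in both cases and for both schemes. Define
$$
\rho_N=\sup_{A\in\mathcal C}|\Pi_N^\circ(A)-\Pi_N(A)|,\qquad
\bar\rho_N=\sup_{A\in\mathcal C}E|\Pi_N^\circ(A)-\Pi_N(A)|.
$$

**Theorem 3.1 (Two critical dimensions)** Assume Condition L.

(a) $\rho_N\to0$ in probability if and only if $k=o(N^{1/4})$. If $k/N^{1/4}\to\infty$, then $\rho_N\to1$ in probability. Both statements also hold with half-spaces in place of $\mathcal C$.

(b) $\bar\rho_N\to0$ if and only if $k=o(N^{1/3})$. If $k/N^{1/3}\to\infty$, then $\bar\rho_N\to1$.

(c) If $k=O(N^{2/5-\epsilon})$ for some $\epsilon>0$, then $\sup_{A\in\mathcal C}|\Pi_N(A)-\Gamma_N(A)|\to0$.

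Let $Q(y)=\sum_{i=1}^k(y_i-y_{i-1})^2$, and let $q_N^\circ$ be the conditional $(1-\alpha)$-quantile of $Q(\mathbb Z^\circ)$, where $0<\alpha<1$. The inequality $Q(\mathbb Z)\le q_N^\circ$ defines the usual resampling $L^2$ ball for the slopes $(H(t_i)-H(t_{i-1}))/\delta$.

**Theorem 3.2 (Coverage at the second threshold)** Assume Condition L, $k\to\infty$ and $\theta_N\to\theta\in[0,\infty)$. Let $z_\theta$ be the $(1-\alpha)$-quantile of $\zeta+\theta V$, where
$$
V=\sqrt2\,\Big(\int_a^b\sigma_\infty^4\Big)^{-1/2}\int_a^b\sigma_\infty^2(t)|B(t)|\,dt .
$$
Then $P\{Q(\mathbb Z)\le q_N^\circ\}\to\Phi(z_\theta)$. This limit equals $1-\alpha$ if $\theta=0$, and is strictly larger if $\theta>0$.

The proofs use an auxiliary model. Let $W=(W_0,\ldots,W_k)$ be independent two-sided standard Brownian motions, independent of $(B,B_2)$. Their covariance function is $\kappa(y,y')=(|y|+|y'|-|y-y'|)/2$. For a function $x$ on $[a,b]$, define a vector $S(x)$ and a linear functional $\eta_x$ by
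$$
S_i(x)=m^{-1/4}\sigma(t_i)W_i(x(t_i)),\qquad
\eta_x(y)=\beta_N^{-1}\langle S(x),y\rangle_\Sigma .
$$
Let $\Lambda_N$ be the law of $Z+S(B)$ given $W$.

Let $K_x$ be the plane region between the graph of $x$ and the horizontal axis. Its area satisfies $|K_x\cap K_{x'}|=\int_a^b\kappa(x(t),x'(t))\,dt$. Let $\mathcal W$ be a Gaussian white noise on the plane, independent of $(B,B_2)$.

The next four lemmas are proved in Section 5.

**Lemma 3.1** We have $\|\Sigma^{-1}\|\le Ck$, and in the ROC case $\|\Sigma_2^{-1}\|\le Ck$. If $k\to\infty$, the following hold for fixed step functions $x,x_1,\ldots,x_J$.

(i) If $x'$ is a step function or $x'=B$, then $\beta_N^{-2}\langle S(x),S(x')\rangle_\Sigma\to|K_x\cap K_{x'}|$ in probability.

(ii) $\operatorname{Cov}(\eta_x(Z),\xi\mid W)\to0$ in probability for each $\xi$ in the Gaussian space of $(B,B_2)$.

(iii) Given $W$, the law of $((\eta_{x_j}(Z))_j,B,B_2)$ converges to that of $((\mathcal W(K_{x_j}))_j,B,B_2)$.

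**Lemma 3.2** (i) If $k=O(N^{2/5})$, then $\Pi_N$ is $(kN^{\epsilon-1/2},o(1))$-close to $\Gamma_N$ for every $\epsilon>0$.

(ii) If $k=O(N^{1/3})$, then $W$ can be constructed jointly with the data so that $\Pi_N^\circ$ is $(r_N,\gamma_N)$-close to $\Lambda_N$, where
$$
r_N=kN^{-0.49},\qquad \gamma_N=\tilde O(kN^{-3/8}).
$$
In the ROC case, moreover, $d_{TV}(\Pi_N^\#,\Lambda_N)=\tilde O(kN^{-3/8})$.

**Lemma 3.3** Let $\xi\sim\mathrm N(\mu,s^2I_2)$ be independent of $W_0$, and let $0<\epsilon\le s^2\le1$. The Hellinger affinity between the laws of $\xi$ and $\xi+\sqrt\epsilon\,(W_0(\xi_1),W_0(\xi_2))$ is at least
$$
1-C(1+|\mu|)^C(\epsilon/s+\epsilon^2/s^4).
$$

**Lemma 3.4** Put $\chi(y)=(Q(y)-EQ(Z))/(2\delta\int_a^b\sigma_\infty^4)^{1/2}$. Under the assumptions of Theorem 3.2, $\chi(Z)$ converges in law to $\zeta$, and the conditional law of $\chi(\mathbb Z^\circ)$ converges to that of $\zeta+\theta V$.

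**Proof of Theorem 3.1:**

1. *Part (c).* Apply Lemma 3.2(i), with a sufficiently small $\epsilon$, and Theorem B of the Appendix. Thus $\Pi_N$ may be replaced by $\Gamma_N$ in (a) and (b) whenever $k=O(N^{1/3})$. In that range we also have $k^{1/4}r_N\to0$ and $E\gamma_N\to0$.

2. *Sufficiency in (a).* In the ROC case, condition on $(B,W)$ and regard $S(B)$ as a shift of the $B_2$ term. Theorem C gives
$$
d_{TV}(\Lambda_N,\Gamma_N)^2\le Ck\,E(|S(B)|^2\mid W).\tag{1}
$$
The right side has mean at most $C\beta_N^2$. Lemma 3.2(ii) and Theorem B finish this case.

   In the quantile case there is no $B_2$ term, and we use the Markov property instead. Given the coordinates of $Z$ with indices of one parity, the others are independent normal variables with variances of order $\delta$. Split $S(B)=S^e+S^o$ into its even and odd coordinates. Define $\hat S^e$ and $\hat S^o$ by replacing each argument $B(t_i)$ with the value of $B$ at a fixed adjacent grid point. Given $W$, consider the chain
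$$
Z+S^e+S^o,\quad Z+S^e+\hat S^o,\quad Z+S^e,\quad Z+\hat S^e,\quad Z .
$$
In the first and third steps, the squared $\Sigma$-distance has mean at most
$$
Ck^2m^{-1/2}\delta^{1/2}\le C\beta_N^2k^{-1/2}.
$$
In the second step, condition on the even coordinates of $Z$. Then $S^e$ is fixed and $\hat S^o$ is a fixed shift of the odd coordinates. The total variation distance is therefore at most $C\sqrt k\,E(|\hat S^o|\mid W)$, whose mean is at most $C\beta_N$. The fourth step is the same with the parities exchanged.

   By Chebyshev's inequality, $\Lambda_N$ is $(2\beta_N^{1/2}k^{-1/4},\gamma)$-close to $\Gamma_N$, with $E\gamma\le C\beta_N$. Lemma 3.2(ii) and Theorem B apply again.

3. *Sufficiency in (b).* We use two conditionally independent copies, a device due to Hoeffding (1952). Let $(Z',B')$ be an independent copy of $(Z,B)$. Let $d_N$ be the total variation distance between $\Gamma_N\otimes\Gamma_N$ and the unconditional law of $(Z+S(B),Z'+S(B'))$, formed with the same $W$. Expanding the square gives
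$$
E(\Lambda_N(A)-\Gamma_N(A))^2\le3d_N\tag{2}
$$
for every nonrandom Borel set $A$.

   In the ROC case, condition on $(B,B')$. Then $(S(B),S(B'))$ is centered Gaussian and independent of the two $B_2$ terms. Its covariance has norm at most $Cm^{-1/2}(\|B\|_\infty+\|B'\|_\infty)$. Theorem C gives $d_N\le Ck^{3/2}m^{-1/2}\le C\theta_N$.

   In the quantile case, divide coordinate $i$ by $p(t_i)$. Condition on both bridges at the even grid points, and on the even $W_i$. The odd pairs are then independent. Lemma 3.3 applies to each, with $\epsilon=m^{-1/2}$, $s^2\asymp\delta$ and $|\mu|\le\|B\|_\infty+\|B'\|_\infty$. Affinities multiply, and $d_{TV}^2\le2(1-\text{affinity})$. Removing the odd perturbations therefore costs at most
$$
C\{k(\epsilon\delta^{-1/2}+\epsilon^2\delta^{-2})\}^{1/2}\le C(\theta_N+\theta_N^2)^{1/2}
$$
in total variation. Next condition on the odd grid points and remove the even perturbations at the same cost.

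   Hence $d_N\to0$ in both cases. In the notation of Theorem B, Lemma 3.2(ii) gives
$$
\Lambda_N(A^{-r_N})-\gamma_N\le\Pi_N^\circ(A)\le\Lambda_N(A^{r_N})+\gamma_N .
$$
Now (2) and Theorem B show that $\bar\rho_N\to0$.

4. *Lower bounds in (a).* Replacing $\delta$ by an integer multiple deletes coordinates, which cannot increase any of the distances considered. If $k\ne o(N^{1/4})$, we may thus pass to a subsequence and a subgrid with $\beta_N\to\beta\in(0,\infty)$. If $k/N^{1/4}\to\infty$, any such $\beta$ can be obtained along the full sequence.

   Let $\eta=\eta_1+\eta_{-1}$, formed from the constant functions $\pm1$. By Lemma 3.1(i), $\eta$ has Lipschitz constant $O_P(1)$ for the $\Sigma$-norm, and
$$
\eta(Z+S(B))=\eta(Z)+\beta\int_a^b(|B|\wedge1)+o_P(1).
$$
By Lemmas 3.1(iii) and 3.2(ii), the law of $\eta$ under $\Pi_N^\circ$ converges to that of
$$
\sqrt{2(b-a)}\,\zeta+\beta\int_a^b(|B(t)|\wedge1)\,dt.\tag{3}
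$$
Under $\Gamma_N$ the limit is the first term alone. The integral is almost surely positive, so the discrepancy on the half-space $\{\eta\le\sqrt\beta\}$ has a positive limit. This limit tends to one as $\beta\to\infty$. Although $\eta$ involves $W$, the supremum over all half-spaces depends only on the data.

5. *Lower bounds in (b).* Pass in the same way to $\theta_N\to\theta\in(0,\infty)$. The set $\{\chi\le\sqrt\theta\}$ is convex and nonrandom. By Lemma 3.4 its discrepancy converges in probability to
$$
\Phi(\sqrt\theta)-P(\zeta+\theta V\le\sqrt\theta).
$$
This is positive, and tends to one as $\theta\to\infty$. $\square$

**Proof of Theorem 3.2:** By Lemma 3.4 and Theorem 3.1(c), $\chi(\mathbb Z)$ converges in law to $\zeta$. The distribution function of $\zeta+\theta V$ is continuous and strictly increasing, so the conditional $(1-\alpha)$-quantile of $\chi(\mathbb Z^\circ)$ tends to $z_\theta$ in probability. Slutsky's lemma gives the limit. The strict inequality follows from $V>0$ a.s. $\square$

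**Remark 1:** The empirical slopes form a histogram estimate of $H'$. The customary number of bins for a Lipschitz density is of order $N^{1/3}$, which is exactly where these balls lose their nominal coverage.

## 4 Bernstein–von Mises theorem for the BB version of the ROC curve

### 4.1 The limiting total variation distance

The bootstrap laws and the BB law of the quantiles are discrete. For the BB law of the ROC ordinates, however, approximation in total variation is possible. For $0\le\beta<\infty$, define
$$
L_\beta=E\Big[\exp\Big\{\beta\mathcal W(K_B)-\frac{\beta^2}2\int_a^b|B(t)|\,dt\Big\}\Bigm|Z_\infty,\mathcal W\Big],
\qquad \Psi(\beta)=1-E(L_\beta\wedge1),
$$
and put $\Psi(\infty)=1$. Here $\mathcal W(K_B)$ is the $L^2$ limit obtained by approximating $B$ with step functions. The variable $L_\beta$ is the total mass of a Gaussian multiplicative chaos (Kahane, 1985) over the paths of $B$ given $Z_\infty$.

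**Theorem 4.1** Assume Condition L in the ROC case. Then
$$
d_{TV}(\Pi_N^\#,\Gamma_N)=_{a.s.}O\big(N^{-1/4}\{k(k+\log N)\}^{1/2}\big).\tag{4}
$$
If $\beta_N\to\beta\in[0,\infty]$, then
$$
d_{TV}(\Pi_N^\#,\Gamma_N)\to\Psi(\beta)\quad\text{in probability}.\tag{5}
$$
Further, $\Psi(0)=0$, and $0<\Psi(\beta)<1$ for $0<\beta<\infty$.

**Proof of Theorem 4.1:**

1. *Proof of (4).* We may assume $k\le N^{1/4}$. The variables $\omega_i=E(W_i(B(t_i))^2\mid W)$ are independent. Each is an integral of the $\chi_1^2$ variables $W_i(y)^2/|y|$ against a measure of mass $E|B(t_i)|\le1/2$. Jensen's inequality gives $Ee^{\omega_i/2}\le\sqrt2$, and hence
$$
P\Big(\sum_i\omega_i>k+1+4\log N\Big)\le N^{-2}.
$$
By (1) and Lemma 3.2(ii), the bound (4) with a suitable constant fails with probability $O(N^{-2})$. This failure is an event of the data alone, so the Borel–Cantelli lemma applies.

   This also proves (5) for $\beta=0$. Step 4 of the proof of Theorem 3.1 proves it for $\beta=\infty$. From now on $0<\beta<\infty$, and by Lemma 3.2(ii) we may replace $\Pi_N^\#$ with $\Lambda_N$.

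2. *Reduction to finitely many shifts.* Fix $\epsilon>0$. Choose a vector $\xi$ of finitely many values of $B$, a partition of its range into boxes $C_1,\ldots,C_J$, and step functions $x_j$, such that
$$
B^\epsilon=\sum_j1(\xi\in C_j)x_j\quad\text{satisfies}\quad\sup_{a\le t\le b}E|B(t)-B^\epsilon(t)|\le\epsilon .
$$
Let $\Lambda_N^\epsilon$ be the law of $Z+S(B^\epsilon)$ given $W$. Define $L_\beta^\epsilon$ by putting $B^\epsilon$ for $B$ in the exponent of $L_\beta$. The argument for (1) gives the first of the bounds
$$
E\,d_{TV}(\Lambda_N,\Lambda_N^\epsilon)\le C\sqrt\epsilon,\qquad
E|L_\beta-L_\beta^\epsilon|\le C\sqrt\epsilon.\tag{6}
$$
For the second, condition on $B$. The two exponentials are then the likelihood ratios of two shifts of $\mathcal W$, at $L^2$ distance $\beta(\int|B-B^\epsilon|)^{1/2}$. Apply Theorem C and Jensen's inequality.

3. *The likelihood ratio.* The density of $\Lambda_N^\epsilon$ with respect to $\Gamma_N$ is exactly
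$$
\mathcal L_N(y)=\sum_j\exp\Big\{\beta_N\eta_{x_j}(y)-\tfrac12\|S(x_j)\|_\Sigma^2\Big\}\,
P\big(\xi\in C_j\mid Z=y-S(x_j)\big).\tag{7}
$$
Let $\hat\xi_N(y)=E(\xi\mid Z=y)$, which is linear in $y$. We claim that $\hat\xi_N(Z)\to\hat\xi:=E(\xi\mid Z_\infty)$ in $L^2$.

   Let $\mathcal H_N$ be the span of the $Z(t_i)$, and $\mathcal H$ the closed span of the values of $Z_\infty$. Since $\delta\to0$, each element of $\mathcal H$ is a limit of elements of $\mathcal H_N$. Conversely, unit vectors of $\mathcal H_N$ are uniformly within $o(1)$ of $\mathcal H$, because passing from $Z$ to $Z_\infty$ multiplies each of two independent components by $1+o(1)$. Projecting $\hat\xi$ and $\xi-\hat\xi$ separately on $\mathcal H_N$ proves the claim. The conditional covariances of $\xi$ converge as well.

   By Lemma 3.1(ii),
$$
\hat\xi_N(S(x_j))=\beta_N\operatorname{Cov}(\xi,\eta_{x_j}(Z)\mid W)\to0\quad\text{in probability}.
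$$
Take $y=Z$ in (7), and represent the conditional normal law there as its mean plus its covariance root times one independent standard normal vector. This representation converges in probability to the corresponding one for $\xi$ given $Z_\infty$. The limit has the law of $\xi$, which does not charge the boundaries of the boxes. So the $j$th probability in (7) tends in probability to $w_j=P(\xi\in C_j\mid Z_\infty)$. With Lemma 3.1(i), we obtain
$$
\mathcal L_N(Z)=\sum_jw_j\exp\{\beta\eta_{x_j}(Z)-\beta^2|K_{x_j}|/2\}+o_P(1).
$$

4. *Passage to the limit.* Each $w_j$ is a fixed function of $(B,B_2)$, and can be approximated in $L^1$ by continuous functions with values in $[0,1]$. Lemma 3.1(iii) therefore gives
$$
1-d_{TV}(\Lambda_N^\epsilon,\Gamma_N)=E(\mathcal L_N(Z)\wedge1\mid W)\to E(L_\beta^\epsilon\wedge1)
$$
in probability. Letting $\epsilon\to0$ in (6) proves (5). Finally, $\Psi(\beta)<1$ because $L_\beta>0$ a.s., and $\Psi(\beta)>0$ by (3). $\square$

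**Remark 2:** Consider instead the BB posterior of $G$ on $k$ fixed cells with probabilities of order $1/k$. The Dirichlet calculation in Section 5.2 shows that it is asymptotically Gaussian in total variation whenever $k=o(n^{1/2})$. The smaller threshold for the ROC curve comes from inverting $F$.

### 4.2 Other Gaussian approximations

One might hope to pass the threshold by centering at the posterior mean, which is the smooth ROC estimator discussed by Gu and Ghosal, or by using the posterior covariance. The next theorem rules this out.

**Theorem 4.2** Assume Condition L.

(a) Let $k/N^{1/4}\to\infty$, in either case and for either scheme. For every probability law $\nu$ on the line, the infimum over real affine functions $\ell$ of the Prokhorov distance between $\Pi_N^\circ\ell^{-1}$ and $\nu$ tends to zero in probability.

(b) In the ROC case, let $\Delta_N$ be the infimum of $d_{TV}(\Pi_N^\#,\Gamma)$ over all Gaussian laws $\Gamma$. Then $\Delta_N\to0$ in probability if and only if $k=o(N^{1/4})$. If $k/N^{1/4}\to\infty$, then $\Delta_N\to1$ in probability.

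**Proof of Theorem 4.2:** (a) Pass to a subgrid with $\beta_N\to\infty$ and $k=O(N^{1/3})$. For any finite family of step functions $x$, Lemmas 3.1 and 3.2(ii) show that the joint law of the $\eta_x/\beta_N$ under $\Pi_N^\circ$ converges to that of the $|K_x\cap K_B|$.

For $x=y1_{[a,a+h]}$, we have $h^{-1}|K_x\cap K_B|\to\kappa(y,B(a))$ as $h\to0$. Affine combinations of the functions $\kappa(y,\cdot)$ give every continuous piecewise linear function $g$ that is constant near $-\infty$ and near $+\infty$. Since $B(a)$ has a continuous law, the laws of these $g(B(a))$ are weakly dense among all laws. This proves (a).

(b) Sufficiency follows from (4). For necessity, pass to a subsequence and a subgrid on which (3) holds. The integral in (3) is bounded, nonconstant and independent of $\zeta$. By Cramér's decomposition theorem, (3) is not normal. The normal laws, including point masses, form a weakly closed set. Thus $\Delta_N$ is bounded away from zero in probability along the subsequence.

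For the last assertion, take $\nu$ uniform on $\{1,\ldots,J\}$ in (a), and fix $0<\epsilon<1/4$. With probability tending to one, some affine image of $\Pi_N^\#$ gives mass at least $1/J-\epsilon$ to each interval $[j-\epsilon,j+\epsilon]$. Every normal density is at most one at distance $1/4$ or more from its mean. So every normal law gives mass at most $2\epsilon$ to each of at least $J-1$ of these intervals. Hence $\Delta_N\ge1-1/J-3J\epsilon$. Let $\epsilon\to0$ and then $J\to\infty$. $\square$

## 5 Proof of the Lemmas

### 5.1 Proof of Lemma 3.1

The inverse covariance of a Brownian bridge at points $0<s_0<\cdots<s_k<1$ has the quadratic form
$$
\sum_{i=0}^{k+1}\frac{(y_i-y_{i-1})^2}{s_i-s_{i-1}},\qquad y_{-1}=y_{k+1}=0,\quad s_{-1}=0,\quad s_{k+1}=1.\tag{8}
$$
Define a matrix $D$ by $(Dy)_0=y_0$ and $(Dy)_i=(y_i-y_{i-1})/(\sigma(t_i)\sqrt\delta)$. Then $\|D\|^2\le Ck$ and $\max_i|y_i|\le C|Dy|$. In the ROC case, (8) gives $\|y\|_\Sigma\le\|y\|_{\Sigma_2}\le C|Dy|$. In the quantile case, applying (8) to $(y_i/p(t_i))$ gives $\|y\|_\Sigma\le C|Dy|$, since $1/p$ is Lipschitz. The two norm bounds follow.

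By Condition L, for $i,j\ge1$,
$$
\operatorname{Cov}(Z_i-Z_{i-1},Z_j-Z_{j-1})=\delta\sigma^2(t_i)1(i=j)+O(\delta^2),\tag{9}
$$
and $\operatorname{Cov}(Z_0,Z_j-Z_{j-1})=O(\delta)$. Thus $M=D\Sigma D^T$ satisfies $\|M-I\|_{HS}\le C$. The previous paragraph gives $\|M^{-1}\|\le C$. Since $\Sigma^{-1}=D^TM^{-1}D$, we get $\|\Sigma^{-1}-D^TD\|_{HS}\le Ck$.

The number $\delta\sigma^2(t_i)(D^TD)_{ii}$ equals $2+O(\delta)$ for $0<i<k$, and is bounded at the two ends. By the Cauchy–Schwarz inequality,
$$
\sum_i|\delta\sigma^2(t_i)(\Sigma^{-1})_{ii}-2|\le C\sqrt k.\tag{10}
$$

For (i), condition on $B$ if $x'=B$. By (10), the mean of $\langle S(x),S(x')\rangle_\Sigma$ is
$$
m^{-1/2}\sum_i\sigma^2(t_i)(\Sigma^{-1})_{ii}\,\kappa(x(t_i),x'(t_i))
=\beta_N^2\{|K_x\cap K_{x'}|+o(1)\}.
$$
The pairs $(S_i(x),S_i(x'))$ are independent and centered Gaussian. The variance is therefore at most
$$
C\|x\|_\infty\|x'\|_\infty m^{-1}\|\Sigma^{-1}\|_{HS}^2\le C\|x\|_\infty\|x'\|_\infty\beta_N^4/k .
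$$

For (ii), let $h=\operatorname{Cov}(Z,\xi)$, so that $h^T\Sigma^{-1}h\le\operatorname{Var}\xi$. The conditional covariance is $\beta_N^{-1}S(x)^T\Sigma^{-1}h$. Its second moment is at most
$$
C\beta_N^{-2}m^{-1/2}\|\Sigma^{-1}\|\operatorname{Var}\xi=O(1/k).
$$

For (iii), all variables are jointly centered Gaussian given $W$. Their covariances converge by (i) and (ii), and the law of $(B,B_2)$ is fixed and tight. $\square$

### 5.2 Proof of Lemma 3.2

1. *Representation.* The probability integral transformation gives
$$
\mathbb H=v\circ H\circ u,\qquad \mathbb H^\circ=T_2\circ\mathbb H\circ T,
$$
with $u,v,T,T_2$ independent. Here $u$ is an empirical quantile function of $m$ uniform variables. For the bootstrap, $T$ is another such function. For the BB, $T$ is within $1/m$ of the empirical distribution function of $m-1$ uniform variables, apart from the convention at jumps.

   In the quantile case, $v$ and $T_2$ are the identity. In the ROC case, $v$ is the empirical distribution function of the uniform variables $1-G(Y_j)$. The bootstrap $T_2$ is then an independent copy of $v$. The BB value $T_2(l/n)$ is the $l$th order statistic of $n-1$ uniform variables, with $T_2(0)=0$ and $T_2(1)=1$.

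   Use Theorem A to attach independent bridges $\tilde B,\tilde B_2,B,B_2$ to $u,v,T,T_2$, respectively, omitting the second and fourth in the quantile case. Write $\tilde B(t)=w(t)-tw(1)$ and $\tilde B_2(t)=w_2(t)-tw_2(1)$ for independent Brownian motions $w$ and $w_2$.

2. *Construction of $W$.* Let $y_i=H(u(t_i))$. For $|x|\le\log N$, define
$$
m^{-1/4}\sigma(t_i)W_i(x)=p(t_i)\Big\{w\Big(t_i+\frac x{\sqrt m}\Big)-w(t_i)\Big\}
+c\Big\{w_2\Big(y_i+\frac{H'(t_i)x}{\sqrt m}\Big)-w_2(y_i)\Big\}.
$$
When $k=O(N^{1/3})$, the windows around the $t_i$ are disjoint for large $N$. In the ROC case, those around the $y_i$ are disjoint subsets of $(0,1)$, except on an event determined by $u$ whose probability is $O(N^{-j})$ for every $j$. On that event, use fresh independent Brownian increments in the second term.

   Given $(u,w)$, the second terms are then independent Brownian motions with fixed laws. Hence the $W_i$ are independent standard two-sided Brownian motions on this range. Extend them independently beyond it. They are independent of $(T,T_2,B,B_2)$.

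3. *Expansion.* Put $h_i=B(t_i)/\sqrt m$. Theorem A gives $T(t_i)=t_i+h_i+\tilde O(N^{-1})$, and then
$$
u(T(t_i))-u(t_i)=h_i+m^{-1/2}\{w(t_i+h_i)-w(t_i)\}+\tilde O(N^{-1}).
$$
Let $y_i'=H(u(T(t_i)))$. Since $H'$ is Lipschitz, $y_i'-y_i$ equals $H'(t_i)$ times this expression, up to $\tilde O(N^{-1})$. In particular, $y_i'-y_i=H'(t_i)h_i+\tilde O(N^{-3/4})$. In the ROC case, the Brownian modulus of continuity now gives
$$
v(y_i')-v(y_i)=y_i'-y_i+n^{-1/2}\{w_2(y_i+H'(t_i)h_i)-w_2(y_i)\}+\tilde O(N^{-7/8}).
$$
With $s_i=\mathbb H(T(t_i))$, we conclude that
$$
\mathbb Z_i^\circ=\sqrt N\{T_2(s_i)-s_i\}+p(t_i)B(t_i)+S_i(B)+e_i.\tag{11}
$$
Here $e_i=\tilde O(N^{-3/8})$ in the ROC case. In the quantile case, $e_i=\tilde O(N^{-1/2})$ and the first term vanishes. A vector with coordinates $\tilde O(N^{-1/2})$ has $\Sigma$-norm $\tilde O(kN^{-1/2})$. This proves (ii) in the quantile case.

4. *The second sample.* In the ROC case, the same expansions give
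$$
s_i=H(t_i)+N^{-1/2}\{p(B+\tilde B)+c\tilde B_2\circ H\}(t_i)+\tilde O(N^{-3/4}).
$$
The process in braces has increments $\tilde O(\delta^{1/2})$ between adjacent grid points. Therefore
$$
\frac{s_i-s_{i-1}}{H(t_i)-H(t_{i-1})}=1+\tilde O(\sqrt{k/N}),\tag{12}
$$
and likewise for the two cells ending at $0$ and $1$.

   Condition on everything except $(T_2,B_2)$. By (8), (12) and Theorem C, the total variation distance between the laws of $(cB_2(s_i)+e_i)$ and $(cB_2(H(t_i)))$ is at most
$$
\tilde O(kN^{-1/2})+\|e\|_{\Sigma_2}=\tilde O(kN^{-3/8}).\tag{13}
$$
By Theorem A, the first term of (11) is $cB_2(s_i)+\tilde O(N^{-1/2})$. Integrating over $(T,B)$ proves the closeness assertion in (ii).

5. *Total variation for the BB.* Keep the same conditioning. Put $d=k+1$ and $l_i=n(s_i-s_{i-1})$ for $0\le i\le d$. By (12), these integers are all of order $n/k$, outside an event of probability $O(N^{-j})$ for every $j$. The spacings of the $T_2(s_i)$ are Dirichlet$(l_0,\ldots,l_d)$. We compare them with the spacings of $s_i+n^{-1/2}B_2(s_i)$.

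   Let $\psi$ be the digamma function. Stirling's formula gives
$$
g(l):=(l-1)\psi(l)-\log((l-1)!)=l-\tfrac12\log(2\pi l)-\tfrac12+O(1/l).
$$
Under the Dirichlet law, the Dirichlet and Gaussian log densities have respective means
$$
\sum_ig(l_i)-g(n)+d\psi(n)
\qquad\text{and}\qquad
\frac d2\log\frac n{2\pi}-\frac12\sum_i\log\frac{l_i}n-\frac{nd}{2(n+1)} .
$$
Their difference is the Kullback–Leibler divergence, and it is $O(\sum_i1/l_i)=O(k^2/n)$. This is the classical normal approximation for several order statistics (cf. Reiss, 1989). Pinsker's inequality, (11) and (13) complete the proof of (ii).

6. *Proof of (i).* Theorem A gives
$$
\mathbb Z_i=p(t_i)\tilde B(t_i)+c\tilde B_2(y_i)+\tilde O(N^{-1/2}).
$$
This settles the quantile case. In the ROC case, (12) holds with $y_i$ in place of $s_i$ for $k=O(N^{2/5})$, by the same argument. Condition on $(u,\tilde B)$. By (8) and Theorem C, replacing the $y_i$ with the $H(t_i)$ costs $\tilde O(kN^{-1/2})$ in total variation. $\square$

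### 5.3 Proof of Lemma 3.3

Let $\varphi$ and $\tilde\varphi$ be the unperturbed and perturbed densities. Fix $y$ such that $0,y_1,y_2$ are distinct, and let $g_1,g_2$ be the gaps between these three points in increasing order.

In the mixture integral for $\tilde\varphi(y)$, keep only those values $x$ of $\xi$ for which $0,x_1,x_2$ have the same order. The map from their gaps $(h_1,h_2)$ to $x$ is linear with determinant $\pm1$. By independence of Brownian increments, the transition density from $x$ to $y$ is
$$
\prod_{j=1}^2(2\pi\epsilon h_j)^{-1/2}\exp\{-(g_j-h_j)^2/(2\epsilon h_j)\}.
$$
As a function of $h_j>0$, each factor is itself a probability density, the reciprocal inverse Gaussian. Its moment generating function is
$$
t\mapsto(1-2\epsilon t)^{-1/2}\exp\{g_j(1-\sqrt{1-2\epsilon t})/\epsilon\}.
$$
Its mean is $g_j+\epsilon$, its variance is $\epsilon g_j+2\epsilon^2$, and its cumulant of order $l\ge3$ is $O(\epsilon^{l-1}(g_j+\epsilon))$.

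Put $\tau=\epsilon/s^2$ and $M(y)=(\kappa(y_i,y_j))_{i,j\le2}$. We have shown that $\tilde\varphi(y)\ge E\varphi(y+se)$ for a random vector $e$ with
$$
Ee=O(\tau s),\qquad Eee^T=\tau M(y)+O(\tau^2).
$$
The mixed moments of $e$ of orders three to six are $O(\tau^2(1+|y|)^C)$.

Let $z=(y-\mu)/s$. Then $\varphi(y+se)/\varphi(y)=\exp U$, where $U=-z^Te-|e|^2/2$. Use the inequality $\exp U\ge1+U+U^2/2+U^3/6$ and the Lipschitz bound $M(y)=M(\mu)+O(s|z|)$. They give $\tilde\varphi/\varphi\ge1+f$, where
$$
f=\frac\tau2\{z^TM(\mu)z-\operatorname{tr}M(\mu)\}-C(\tau s+\tau^2)(1+|\mu|+|z|)^C .
$$
The first term has mean zero under $\varphi$. For every real $f$ we have $\sqrt{(1+f)_+}\ge1+f/2-f^2/2$. Integrating against $\varphi$ gives
$$
\int\sqrt{\varphi\tilde\varphi}\ge1-C(1+|\mu|)^C(\tau s+\tau^2),
$$
which is the claim. $\square$

### 5.4 Proof of Lemma 3.4

By (9), the covariance matrix of the increments of $Z$ has eigenvalues $O(\delta)$. Their squares sum to $\delta(\int_a^b\sigma_\infty^4+o(1))$. Since $Q(Z)$ is the corresponding weighted sum of independent $\chi_1^2$ variables, Lyapunov's theorem shows that $\chi(Z)$ converges in law to $\zeta$.

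To see that this limit is independent of $B$, let $\xi$ be a vector of finitely many values of $B$, and put $\hat Z=E(Z\mid\xi)$. The increments of $\hat Z$ are $O(\delta|\xi|)$, so $Q(\hat Z)=O_P(\delta)$. Given $\xi$, the cross term between $\hat Z$ and $Z-\hat Z$ is centered with variance at most $C\delta Q(\hat Z)$. Thus $Q(Z)=Q(Z-\hat Z)+O_P(\delta)$, and $Z-\hat Z$ is independent of $\xi$. Hence $(\chi(Z),B)$ converges in law to $(\zeta,B)$.

Now condition on $(B,B_2)$. The cross term between $Z$ and $S(B)$ in $Q(Z+S(B))$ is centered, with variance at most $Cm^{-1/2}\|B\|_\infty Q(Z)$. The variable $Q(S(B))$ has variance at most $Ckm^{-1}\|B\|_\infty^2$, and mean
$$
2m^{-1/2}\delta^{-1}\Big\{\int_a^b\sigma_\infty^2|B|+o(1)\Big\}.
$$
Both variances are $o_P(\delta)$, since $k=O(N^{1/3})$. Therefore
$$
\chi(Z+S(B))=\chi(Z)+\theta V+o_P(1).
$$
The leading terms do not involve $W$, so the law of $\chi$ under $\Lambda_N$ converges to that of $\zeta+\theta V$.

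Finally, the eigenvalue bound gives $Q(y)\le C\delta\|y\|_\Sigma^2$. Since $Q^{1/2}$ is a seminorm and $Q(Z+S(B))=O_P(1)$, a displacement of $\Sigma$-norm at most $r_N$ changes $\chi$ by $O_P(r_N)=o_P(1)$. Lemma 3.2(ii) transfers the limit to $\Pi_N^\circ$. $\square$

## 6 Appendix

We collect the known results on which the proofs rely.

**Theorem A** [Komlós, Major and Tusnády, 1975, Theorem 3; Csörgő and Révész, 1978, Theorem 1]: Let $U_n$ be the empirical distribution function or the empirical quantile function of $n\asymp N$ independent uniform variables. On an extended probability space there is a Brownian bridge $B$ such that
$$
\sup_{0<t<1}|U_n(t)-t-n^{-1/2}B(t)|=\tilde O(N^{-1}).
$$
We use this together with the standard bound $\sup_{|t-s|\le h}|B(t)-B(s)|=\tilde O(h^{1/2})$ for $h\ge1/N$. That bound also holds for Brownian motion on $[0,1]$.

**Theorem B** [Ball, 1993; see Bentkus, 2003, for this form]: Let $\Gamma=\mathrm N(0,\Sigma)$ be nonsingular in dimension $d$, and let $A$ be convex. Let $A^r$ be the set of points within $\Sigma$-distance $r$ of $A$. Let $A^{-r}$ be the set of points whose closed $\Sigma$-ball of radius $r$ lies in $A$. Then $\Gamma(A^r\setminus A^{-r})\le Cd^{1/4}r$ for an absolute constant $C$. In particular, a law that is $(r,\gamma)$-close to $\Gamma$ differs from it by at most $\gamma+Cd^{1/4}r$ on every convex set.

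**Theorem C** [Pinsker's inequality for normal laws]: For nonsingular covariances in dimension $d$,
$$
d_{TV}(\mathrm N(\mu,\Sigma),\mathrm N(\mu',\Sigma))\le\|\mu-\mu'\|_\Sigma .
$$
If all eigenvalues of $\Sigma^{-1}\Sigma'$ lie in $[1-\epsilon,1+\epsilon]$, then $d_{TV}(\mathrm N(\mu,\Sigma),\mathrm N(\mu,\Sigma'))\le C\epsilon\sqrt d$.
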